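\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Exact Solution of the Linear Feasibility Problem by a Reweighted Sampling Kaczmarz Motzkin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The \textit{Sampling Kaczmarz Motzkin} (SKM) method, its accelerated variants and the fastest interior point methods approach a solution of $m$ linear inequalities in $n$ unknowns geometrically. Their guarantees pay for the $m$ rows again with every new digit of accuracy. We propose a \textit{Reweighted Sampling Kaczmarz Motzkin} (RSKM) algorithm that pays for them once. Its iterates converge at a rate that depends on neither $m$ nor the conditioning, and it stops at an \emph{exactly} feasible point. For every consistent real system, the expected number of arithmetic operations is $\widetilde O(mn\ell+n^5\ell^2)$, where $\ell$ is of order $\log(mH)$ and $H$ is the Hoffman constant of the given system. The feasible region may have empty interior, and $H$ need not be known. A tall system with polynomially bounded $H$ is therefore solved exactly for the price of polylogarithmically many residual evaluations. To our knowledge, the best leading term previously available for an exact solution was the $O(mn^2)$ of Clarkson's algorithm.\\

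\textit{\textbf{Keywords:}} Kaczmarz Method, Motzkin Method, Linear Feasibility, Hoffman Constant, Finite Termination

\textit{\textbf{MSC 2020:}} 90C05, 65F10, 15A39, 68W20

\section{Introduction}
\label{sec:intro}
The \textit{Linear Feasibility} (LF) problem asks for a point of
\begin{align}
\label{eq:lf}
P=\{x\in\R^n : Ax\le b\},\qquad A\in\R^{m\times n},\ b\in\R^m .
\end{align}
We take $m\ge n\ge2$ and are mainly interested in $m\gg n$. We assume that $P$ is nonempty and that the rows $a_i^T$ of $A$ have unit length. Let $\nu(x)=\max_i(a_i^Tx-b_i)^+$ be the largest violation at $x$. By Hoffman's theorem \cite{hoffman}, there is a constant $H\ge1$ such that
\begin{align}
\label{eq:hoffman}
d(x,P)\le H\,\nu(x)\qquad\text{for all }x\in\R^n .
\end{align}
We need \eqref{eq:hoffman} only for the given right-hand side $b$. The Kaczmarz literature usually works with the constant $L$ in $d(x,P)\le L\|(Ax-b)^+\|$. The least such constants satisfy $L\le H\le\sqrt m\,L$.

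The methods of Kaczmarz \cite{kaczmarz}, Agmon \cite{agmon}, and Motzkin and Schoenberg \cite{motzkin} correct one violated row at a time. Random row selection was analyzed by Strohmer and Vershynin \cite{strohmer} for equations and by Leventhal and Lewis \cite{lewis} for inequalities. The SKM method of De Loera, Haddock and Needell \cite{haddock} corrects the worst of $\beta$ random rows. Liu and Wright \cite{wright} accelerated the randomized Kaczmarz method for equations. Morshed, Islam and Noor-E-Alam \cite{askm} carried that scheme over to SKM, and stated a geometric rate for the resulting ASKM method in terms of the spectrum of $A^TA$. Later momentum variants \cite{gskm,mskm} have geometric rates that involve $L$. Remark \ref{rem:counter} shows that the rate of ASKM must also depend on more than the spectrum.

Much stronger bounds are known outside this family. For tall systems, the \textit{Interior Point Methods} (IPMs) of \cite{blss,bllsssw} reach accuracy $\epsilon$ in $\widetilde O((mn+n^{2.5})\log(1/\epsilon))$ operations. Exact solutions have been more expensive. The methods of Tardos \cite{tardos}, Vavasis and Ye \cite{vy}, and Dadush \textit{et al.} \cite{dnv,dvz} replace $\log(1/\epsilon)$ by the logarithm of a condition measure, but they process the whole matrix polynomially many times. Clarkson's algorithm \cite{clarkson} uses $O(mn^2)$ operations, apart from lower-order terms and small linear programs. A recent preprint \cite{strong} announces a strongly polynomial algorithm for linear programming. Applied to Clarkson's small programs, it gives $O(mn^2)+n^{O(1)}$. We know of no exact method that improves on the term $mn^2$ with a polynomial additive cost, even when $H$ is polynomially bounded.

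In this work we remove the accuracy from the bound while keeping the leading term nearly linear in the size of $A$. The algorithm has two main ingredients. First, it samples rows in proportion to weighted residuals, and it lowers the weight of a row as that row accumulates slack. Apart from draws charged to violations, a row is then sampled only polylogarithmically often \emph{during the entire run}. Second, it takes block Kaczmarz steps on randomly chosen bases. One such step can gain arbitrarily many digits, and $O(n\log(mH))$ of them suffice for termination.

Several tools are borrowed. Reweighting constraints goes back to Clarkson \cite{clarkson}. Tracking slacks lazily through sketches, and correcting a sketch by rejection sampling, are ideas from \cite{blss}. Discarding rows by proximity comes from \cite{tardos}, and crossing many scales with one linear solve comes from \cite{vy}. Straight motion interrupted by Poisson events resembles the bouncy particle sampler \cite{bps}. Determinantal sampling has been used to analyze block Kaczmarz methods for equations \cite{dy}. We also use the ellipsoid update \cite{gls}, Indyk's sketch \cite{indyk} and a mixing theorem of Anari \textit{et al.} \cite{alov}. The new steps are the accuracy-free count of samples (Lemma \ref{lem:weights}) and the termination argument (Lemmas \ref{lem:slice} and \ref{lem:rounds}).

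Section \ref{sec:alg} describes the algorithm and Section \ref{sec:conv} analyzes it. Section \ref{sec:comp} compares the bounds, and Section \ref{sec:concl} concludes.

\section{RSKM Algorithm}
\label{sec:alg}
\subsection{Notation}
We write $r_i(x)=a_i^Tx-b_i$, and $\|\cdot\|$ is the Euclidean norm. The projections onto $P$ and onto a subspace $V$ are $\math{\mathcal P}$ and $\Pi_V$. We count operations on real numbers. An arithmetic operation, a comparison, a square root, an exponential or logarithm, and a draw of a uniform, exponential or Cauchy variable each cost one unit.

Let $\ell$ be the least positive integer for which the quantities
\begin{align}
\label{eq:param}
M=e^{\ell},\qquad K=20n\ell,\qquad T=1100\,n^3\ell^2,\qquad \gamma=16\ln(mT)
\end{align}
satisfy $M\ge200\,mH\gamma T$. Then $\ell\ge10$, $\ell=\Theta(\log(mH))$ and $\gamma=O(\log(m\ell))$. We also put $\rho=2M^2$.

We introduce the auxiliary indices $E=\{m+1,\dots,m+n\}$ with vectors $a_{m+k}=e_k/M$. They are not constraints. Let $V$ be a subspace of dimension $d$ and let $B$ be a set of $d$ indices. Then $\vol_V(B)$ denotes the absolute determinant of the vectors $\Pi_Va_j$, $j\in B$, in an orthonormal basis of $V$. The empty determinant is $1$. If $\vol_V(B)>0$, the \emph{dual vectors} $h_j\in V$, $j\in B$, are defined by $a_k^Th_j=\delta_{jk}$ for $k\in B$.

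\subsection{The method}
The state consists of a time $t>0$, an iterate $x$, a set $N\subseteq\{1,\dots,m\}$ of \emph{live} rows with weights $w_i$, and a subspace $V$. The \emph{scaled slack} of row $i$ is $s_i=-t\,r_i(x)$. There are two elementary operations.
\begin{itemize}
\item To \emph{refresh} row $i$, compute $s_i$. If $s_i\ge\rho$, delete $i$ from $N$. Otherwise set $w_i=1/\max\{1,s_i\}$.
\item To \emph{advance} toward a trial point $v$ until time $t'$, set
\begin{align}
\label{eq:advance}
x\leftarrow\Big(1-\frac t{t'}\Big)v+\frac t{t'}\,x,\qquad t\leftarrow t' .
\end{align}
\end{itemize}
As in ASKM, the iterate is thus an average of itself and a second sequence. We view \eqref{eq:advance} as the continuous motion $\frac{d}{dt}(tx)=v$, during which
\begin{align}
\label{eq:drift}
\frac{ds_i}{dt}=-r_i(v).
\end{align}

Algorithm \ref{alg:sample} replaces the fixed sample size of SKM. It draws rows until it finds one that $v$ violates, and we call that event a \emph{hit}. The number $Z$ is never computed from its definition; Lemma \ref{lem:sketch} shows how to make the draws cheaply. Algorithm \ref{alg:phase} corrects the violated rows by relaxation steps in a variable metric, which are those of the ellipsoid method. Algorithm \ref{alg:rskm} alternates these phases with block Kaczmarz steps.

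\begin{algorithm}[ht]
\caption{$\textbf{Sample}(v,t_{\max})$}
\label{alg:sample}
\begin{algorithmic}
\LOOP
\STATE Let $Z=\sum_{i\in N}w_i|r_i(v)|$. If $Z=0$, terminate RSKM with output $x^*=v$;
\STATE Draw $i\in N$ with probability $w_i|r_i(v)|/Z$ and, independently, an exponential variable $\Delta$ of rate $\gamma Z$;
\STATE If $t+\Delta\ge t_{\max}$, advance toward $v$ until $t_{\max}$ and return \textit{none};
\STATE Advance toward $v$ until $t+\Delta$, and refresh row $i$;
\STATE If $r_i(v)>0$, return $i$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textbf{Phase}$}
\label{alg:phase}
\begin{algorithmic}
\STATE Set $\bar x\leftarrow x$, $\bar t\leftarrow t$, $R\leftarrow M/\bar t$, $u\leftarrow0$, $G\leftarrow R^2I_n$;
\LOOP
\IF{$\|u\|>R$}
\STATE $g\leftarrow u$;
\ELSE
\STATE $i\leftarrow\textbf{Sample}(\bar x+\Pi_Vu,\ M\bar t)$. If $i=\textit{none}$, end the phase. Otherwise $g\leftarrow\Pi_Va_i$;
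\ENDIF
\STATE If $g=0$, or if this phase has already made $9n^2\ell$ steps, abort RSKM;
\STATE Make the \emph{relaxation step}
\[
u\leftarrow u-\frac1{n+1}\frac{Gg}{\sqrt{g^TGg}},\qquad
G\leftarrow\frac{n^2}{n^2-1}\Big(G-\frac2{n+1}\frac{Ggg^TG}{g^TGg}\Big);
\]
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{RSKM Algorithm: $x^*=\textbf{RSKM}(A,b,x_0,H)$}
\label{alg:rskm}
\begin{algorithmic}
\STATE If $\nu(x_0)=0$, output $x_0$;
\STATE Set $x\leftarrow x_0$, $t\leftarrow1/\nu(x_0)$, $V\leftarrow\R^n$, $N\leftarrow\{1,\dots,m\}$, and refresh every row;
\FOR{rounds $1,\dots,K$}
\STATE Draw $B\subseteq N\cup E$ with $|B|=\dim V$ and probability proportional to $\vol_V(B)$. Let $h_j$, $j\in B$, be its dual vectors;
\IF{$B$ contains an index $j\in E$}
\STATE \emph{Freeze} the direction $h_j$ for one such $j$: $V\leftarrow V\cap h_j^\perp$;
\ELSE
\STATE Compute the block Kaczmarz point $z=x-\sum_{j\in B}r_j(x)h_j$;
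\STATE Let $v$ be the point nearest to $z$ with $\|v-x\|\le\rho/t$, and call $\textbf{Sample}(v,\infty)$;
\STATE Call \textbf{Phase} six times;
\ENDIF
\ENDFOR
\STATE Abort.
\end{algorithmic}
\end{algorithm}

A round calls Sample at most $1+6(9n^2\ell+1)\le55n^2\ell$ times. Every run therefore has at most $T$ calls of Sample, at most $T$ hits and at most $T$ relaxation steps.

\section{Convergence Analysis}
\label{sec:conv}
For SKM, the bound of \cite{haddock} is $\E\,d(x_k,P)^2\le(1-1/(mL^2))^k\,d(x_0,P)^2$. For ASKM, Theorem 1 of \cite{askm} states that
\begin{align}
\label{eq:askm}
\E\|x_k-x^*\|^2\le\frac{4\lambda\|x_0-x^*\|^2_{(A^TA)^\dagger}}{\zeta(\sigma_1^k-\sigma_2^k)^2},\qquad \sigma_{1,2}=1\pm\frac{\sqrt{\lambda\beta\zeta}}{2m}.
\end{align}
Here $\lambda\le\lambda_{\min}(A^TA)$, $\zeta$ is the condition number of $A$, and $x^*\in P$ is the limit of the iterates.

\begin{remark}
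\label{rem:counter}
Inequality \eqref{eq:askm} does not hold as stated. Take the rows $(\sin\varphi,\pm\cos\varphi)$ with right-hand side $0$ and the rows $(\cos\varphi,\pm\sin\varphi)$ with right-hand side $2$. Let $x_0=(1,0)$, $\beta=1$ and $\lambda=2$. Since $A^TA=2I_2$, the parameters of ASKM do not depend on $\varphi$. For some fixed $k$, the right side of \eqref{eq:askm} is at most $\|x_0-x^*\|^2/8$. For each sequence of rows, $x_k$ is continuous in $\varphi$ and equals $x_0$ at $\varphi=0$. Hence $\|x_k-x_0\|\le1/2$ for small $\varphi>0$. For such $\varphi$ the set $P$ has interior, and all of its points have nonpositive first coordinate. Thus $\|x_0-x^*\|\ge1$ and $\|x_k-x^*\|\ge\|x_0-x^*\|/2$, contradicting \eqref{eq:askm}. We use no result of \cite{askm} below.
\end{remark}

\begin{theorem}
\label{th:main}
Let \eqref{eq:lf} be consistent and satisfy \eqref{eq:hoffman}, and let $x_0\in\R^n$. RSKM can be implemented so that, with probability at least $9/10$, all of the following hold.
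\begin{enumerate}
\item[(i)] It terminates with a point $x^*$ satisfying $Ax^*\le b$ exactly.
\item[(ii)] The iterate $x_k$ at the $k$-th relaxation step satisfies
\begin{align}
\label{eq:rate}
\|x_k-x^*\|\le2M^3\exp\Big(-\frac{k}{9n^2}\Big)\|x_0-x^*\|,\qquad M=(mH)^{O(1)} .
\end{align}
\item[(iii)] The total number of operations is
\begin{align}
\label{eq:cost}
O\big((mn\ell+n^5\ell^2)\log^5(m\ell)\big),\qquad \ell=\Theta(\log(mH)).
\end{align}
\end{enumerate}
A restarted version, which is given no information about $H$, returns a point of $P$ with probability one. Its expected cost is \eqref{eq:cost}.
\end{theorem}

We prepare the proof with a sequence of lemmas. Lemmas \ref{lem:balls}--\ref{lem:rounds} concern the \emph{ideal} algorithm, whose draws have exactly the stated distributions. Lemmas \ref{lem:walk} and \ref{lem:sketch} implement the draws. Let $D(t)$ be the closed ball of radius $\rho/t$ centered at the iterate at time $t$.

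\begin{lemma}
\label{lem:balls}
The balls $D(t)$ are nested and decreasing, and $D(t)$ contains the current trial point. A row deleted at time $t$ is satisfied on all of $D(t)$. Any output belongs to $P$ and to every ball $D(t)$ of the run.
\end{lemma}

\begin{proof}
The vector $t(v-x)$ is constant while $v$ is fixed, so it suffices to check $t\|v-x\|\le\rho$ when Sample is called. For a block step this holds by the definition of $v$. In a phase, all trial points lie within $R$ of $\bar x$. So does $x$, which is a convex combination of $\bar x$ and trial points. Hence $t\|v-x\|\le M\bar t\cdot2R=\rho$.

An advance from $t$ to $t'$ moves $x$ by $(1-t/t')\|v-x\|\le\rho/t-\rho/t'$, so $D(t')\subseteq D(t)$. A row deleted at time $t$ has $r_i(x)\le-\rho/t$. Since $\|a_i\|=1$, it holds throughout $D(t)$. Finally, an output $v$ lies in the last ball, so it satisfies the deleted rows. It satisfies the live rows with equality because $Z=0$.
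\end{proof}

The next lemma is the reason why the cost does not depend on the accuracy. Its bounds do not involve the elapsed time $t$.

\begin{lemma}
\label{lem:weights}
With probability at least $0.99$, the following hold throughout the run.
\begin{enumerate}
\item[(a)] Every live row satisfies $-T\le s_i\le\frac52M^2$. In particular, $\nu(x)\le T/t$.
\item[(b)] While at most $k$ hits have occurred, Sample has made at most $9\gamma m\ell+3\gamma k$ refreshes.
\end{enumerate}
\end{lemma}

\begin{proof}
Give row $i$ two clocks, which run while it is live:
\[
\Lambda_i^+=\gamma\int w_i\,(-r_i(v))^+\,dt,\qquad \Lambda_i^-=\gamma\int w_i\,(r_i(v))^+\,dt .
\]
Attach to each clock an independent Poisson process of unit rate. Refresh row $i$ whenever one of its clocks reaches a point of its process. By the memoryless property, this generates the same law as Algorithm \ref{alg:sample}. The points reached by $\Lambda_i^-$ are the hits of row $i$.

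We assume two properties of these $2m$ processes.
\begin{itemize}
\item Each has a point in every interval $(j\gamma/8,(j+1)\gamma/8)$ with integer $0\le j<32T$. This fails with probability at most $64mTe^{-\gamma/8}=64/(mT)$.
\item For every $\tau\ge0$, the number $Q(\tau)$ of points of each process in $[0,\tau]$ is at most $2\tau+\gamma$. Since $\exp(Q(\tau)-(e-1)\tau)$ is a martingale of mean one, the maximal inequality bounds the failure probability by $2me^{-\gamma}$.
\end{itemize}
The two failure probabilities add up to less than $0.01$.

Fix $i$, and let $k_i\le T$ be its number of hits so far. Consider the period during which $i$ is live and both of its clocks are at most $4\gamma T$. By the first property, neither clock gains more than $\gamma/4$ without reaching a point. Therefore
\begin{align}
\label{eq:minus}
\Lambda_i^-\le(k_i+1)\gamma/4 .
\end{align}
Also, by \eqref{eq:drift}, $s_i$ differs by at most $1/(4w_i)$ from its value at the last refresh. It follows that
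\begin{align}
\label{eq:track}
\frac3{4w_i}\le\max\{1,s_i\}\le\frac5{4w_i}.
\end{align}
Since $1/w_i<\rho$, this gives the upper bound in (a).

If $w_i<1$, the value at the last refresh was $1/w_i$, so $s_i>0$. Thus $w_i=1$ whenever $s_i\le0$. Initially $s_i\ge-1$. Hence \eqref{eq:drift} and \eqref{eq:minus} give $s_i\ge-1-\Lambda_i^-/\gamma\ge-T$.

Now let $\psi(s)=s$ for $s\le1$ and $\psi(s)=1+\ln s$ for $s\ge1$, so that $\psi'(s)=1/\max\{1,s\}$. By \eqref{eq:drift} and \eqref{eq:track},
\[
\gamma\,\frac{d}{dt}\psi(s_i)\ge\frac45\,\frac{d\Lambda_i^+}{dt}-\frac43\,\frac{d\Lambda_i^-}{dt}.
\]
The value $\psi(s_i)$ is at least $-1$ at the start and never exceeds $1+\ln(\frac52M^2)\le2+2\ell$. Integrating and using \eqref{eq:minus}, we obtain
\begin{align}
\label{eq:plus}
\Lambda_i^+\le\frac54\gamma\Big(3+2\ell+\frac{k_i+1}3\Big)\le\gamma(4\ell+k_i).
\end{align}

The right sides of \eqref{eq:minus} and \eqref{eq:plus} are less than $4\gamma T$. By continuity, neither clock ever reaches $4\gamma T$, so all these estimates hold for as long as $i$ is live. Deleted rows are satisfied at $x$ by Lemma \ref{lem:balls}, which completes the proof of (a).

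By the second property, row $i$ is refreshed at most
\[
2\gamma(4\ell+k_i)+\gamma+k_i\le9\gamma\ell+3\gamma k_i
\]
times. Summing over $i$ proves (b).
\end{proof}

\begin{lemma}
\label{lem:deep}
With probability at least $0.99$, every hit satisfies $t\,r_i(v)\ge1/M$, where $t$ is the time of the hit.
\end{lemma}

\begin{proof}
Fix a call of Sample and a live row with $r_i(v)>0$. Since $w_i\le1$, this row is drawn at rate at most $\gamma r_i(v)$. The times with $t\,r_i(v)<1/M$ form an interval of length at most $1/(Mr_i(v))$. The row is therefore hit in this interval with probability at most $\gamma/M$. A union bound over rows and calls gives $mT\gamma/M\le0.01$.
\end{proof}

\begin{lemma}
\label{lem:basis}
With probability at least $0.99$, the following hold throughout the run.
\begin{enumerate}
\item[(a)] In every round, $\sum_{j\in B}\|h_j\|\le M^2$.
\item[(b)] Every live row satisfies $\|\Pi_{V^\perp}a_i\|\le1/(2H)$.
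\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution of $B$ in a given round. It is well defined because the auxiliary vectors span $\R^n$. By Cramer's rule,
\begin{align}
\label{eq:cramer}
|a_i^Th_j|=\mu(B-j+i)/\mu(B)\qquad(i\in N\cup E,\ j\in B),
\end{align}
where the numerator is zero if $i\in B\setminus\{j\}$. A given set has the form $B-j+i$ for at most $n(m+n)$ triples $(B,j,i)$. Hence
\[
\E\sum_{j\in B}\sum_{i\in N\cup E}|a_i^Th_j|\le2mn .
\]
By Markov's inequality, with probability at least $0.99$ this double sum is at most $C=200mnK$ in all rounds. The choice of $M$ gives $C/M\le1/(2H\sqrt n)$.

The terms with $i\in E$ show that $\sum_j\|h_j\|\le CM\le M^2$, which is (a). If $h_j$ is frozen, then $j\in E$ and $1=a_j^Th_j\le\|h_j\|/M$. So the unit vector $f=h_j/\|h_j\|$ satisfies $|a_i^Tf|\le C/M$ for all $i\in N$. The frozen unit vectors form an orthonormal basis of $V^\perp$, and $N$ only shrinks. This proves (b).
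\end{proof}

Let $\mathcal E$ be the event that the conclusions of Lemmas \ref{lem:weights}, \ref{lem:deep} and \ref{lem:basis} all hold. We show next that freezing directions never cuts off all solutions.

\begin{lemma}
\label{lem:slice}
On $\mathcal E$, at every time $t$ there is a point $y\in P\cap(x+V)$ with $\|y-x\|\le M/(2t)$.
\end{lemma}

\begin{proof}
Put $y_0=x$ and $y_{j+1}=y_j+\Pi_V(\mathcal P(y_j)-y_j)$. We prove by induction that $\nu(y_j)\le2^{-j}T/t$. The case $j=0$ is Lemma \ref{lem:weights}(a).

Suppose the bound holds up to $j$. By \eqref{eq:hoffman}, the steps from $y_0$ to $y_{j+1}$ have total length at most $2HT/t\le M/(2t)$. Thus $y_{j+1}\in D(t)$, and $y_{j+1}$ satisfies the deleted rows. For a live row we write
\[
y_{j+1}=\mathcal P(y_j)-\Pi_{V^\perp}(\mathcal P(y_j)-y_j).
\]
Then Lemma \ref{lem:basis}(b) gives $r_i(y_{j+1})\le d(y_j,P)/(2H)\le\nu(y_j)/2$. This completes the induction. The sequence converges, and its limit is the required point.
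\end{proof}

\begin{lemma}
\label{lem:phase}
On $\mathcal E$, no phase aborts. Each phase therefore makes at most $9n^2\ell$ relaxation steps, and either produces the output or multiplies $t$ by $M$.
\end{lemma}

\begin{proof}
We use the standard property of the central cut \cite[Chapter 3]{gls}. Consider the ellipsoid $\{u':(u'-u)^TG^{-1}(u'-u)\le1\}$ and let $g\ne0$. The updated ellipsoid contains the half of the old one on which $g^T(u'-u)\le0$. Its volume is smaller by a factor of at least $e^{1/(2n+2)}$.

Let $y$ be given by Lemma \ref{lem:slice} at the start of the phase. Let $U$ be the ball of radius $\tau=R/M^3$ centered at $y-\bar x\in V$. It lies in the initial ball of radius $R$, so it is retained by every cut with $g=u$.

Now suppose that row $i$ is hit at $v=\bar x+\Pi_Vu$. Since $t\le M\bar t$, Lemma \ref{lem:deep} gives $r_i(v)\ge1/(M^2\bar t)=\tau$. For $u'\in U$ we have
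\[
r_i(\bar x+\Pi_Vu')\le r_i(y)+\tau\le r_i(v),
\]
that is, $g^T(u'-u)\le0$. Moreover $g\ne0$, because $r_i(v)>r_i(y)$ and $v-y\in V$.

So every ellipsoid contains $U$. Comparing volumes shows that at most $(2n+2)\,n\ln(M^3)\le9n^2\ell$ such cuts are possible.
\end{proof}

\begin{lemma}
\label{lem:rounds}
The probability that $\mathcal E$ holds and RSKM produces no output is at most $0.01$.
\end{lemma}

\begin{proof}
For $I\subseteq\{1,\dots,m\}$ and $d=\dim V$, define the potential
\[
\Psi(I,V)=M^d\sum_{B\subseteq I\cup E,\ |B|=d}\vol_V(B).
\]
It is nondecreasing in $I$. The Cauchy--Binet formula gives $\sum_{B\subseteq E}(M^d\vol_V(B))^2=1$, and every volume is at most $1$. Hence
\begin{align}
\label{eq:range}
1\le\Psi(I,V)\le M^n(2m)^n\le M^{2n}.
\end{align}

Let $V'=V\cap f^\perp$ for a unit vector $f\in V$, and let $|B'|=d-1$. Then $\vol_{V'}(B')$ is the volume spanned in $V$ by $f$ and the projected vectors of $B'$. Expanding $f=M\sum_kf_k\,\Pi_Va_{m+k}$ gives
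\[
\vol_{V'}(B')\le M\sum_{j\in E\setminus B'}\vol_V(B'+j).
\]
We sum over $B'$ and note that each set of size $d$ occurs at most $d$ times on the right. This yields
\begin{align}
\label{eq:freeze}
\Psi(N,V')\le n\,\Psi(N,V).
\end{align}

Consider a round that starts at time $t_1$ with iterate $x$, live set $N$ and subspace $V$. Put $Y=P\cap(x+V)\cap D(t_1)$. This set is compact, and on $\mathcal E$ it is nonempty by Lemma \ref{lem:slice}. Among all pairs $(y,I)$ with
\begin{align}
\label{eq:adm}
y\in Y,\qquad I\subseteq N,\qquad \Psi(I,V)\ge\tfrac12\Psi(N,V),
\end{align}
choose one that minimizes $\sigma=\max_{i\in I}|r_i(y)|$, where an empty maximum is $0$. This choice is made before $B$ is drawn, and is used only in the analysis.

Call the round \emph{successful} if $B\subseteq I\cup E$. Rounds with $Y=\emptyset$, and rounds that are not executed, also count as successful. Given the past, a round is successful with probability at least $\Psi(I,V)/\Psi(N,V)\ge1/2$. By Hoeffding's inequality, at least $K/4=5n\ell$ rounds are successful, except with probability $e^{-K/8}\le0.01$.

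Assume that $\mathcal E$ holds and that there is no output. By Lemma \ref{lem:phase}, all rounds are then executed. We claim that a successful round without a freeze at least halves $\Psi(N,V)$.

In such a round $B\subseteq I$. The point $z$ lies in $x+V$ and satisfies the rows of $B$ with equality. Since $y\in x+V$, we have $z-y=-\sum_{j\in B}r_j(y)h_j$. The trial point $v$ is the projection of $z$ onto the ball $D(t_1)$, which contains $y$. Lemma \ref{lem:basis}(a) therefore gives
\[
\|v-y\|\le\|z-y\|\le M^2\sigma .
\]
By Lemma \ref{lem:weights}(b), the call $\textbf{Sample}(v,\infty)$ ends. It does not produce the output, so it ends with a hit of some row $i$ at some time $t_2$. As $y$ is feasible, Lemma \ref{lem:deep} implies
\[
\frac1M\le t_2\,r_i(v)\le t_2M^2\sigma .
\]
In particular $\sigma>0$. After the six phases, the time is $t_3=M^6t_2\ge M^3/\sigma$.

Let $N'$ be the live set at time $t_3$, and let $y'$ be given by Lemma \ref{lem:slice} at that time. All trial points of the round lie in the affine space that defines $Y$, and $y'\in D(t_3)\subseteq D(t_1)$. Hence $y'\in Y$. For $i\in N'$, Lemma \ref{lem:weights}(a) gives
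\[
0\le-r_i(y')\le\frac{5M^2/2+M/2}{t_3}\le\frac{3\sigma}M<\sigma .
\]
By the minimality of $\sigma$, the pair $(y',N')$ cannot satisfy \eqref{eq:adm}. Thus $\Psi(N',V)<\frac12\Psi(N,V)$, as claimed.

There are at most $n$ freezes, and rounds without a freeze never increase the potential. By \eqref{eq:range} and \eqref{eq:freeze}, the number of successful rounds is at most
\[
n+\log_2(M^{2n}n^n)\le n+\frac{3n\ell}{\ln2}<5n\ell .
\]
We have seen that this has probability at most $0.01$.
\end{proof}

It remains to implement the draws. For the bases we use the following result of Anari, Liu, Oveis Gharan and Vinzant \cite{alov}. Take finitely many vectors that span $\R^d$, and let $\mu(B)$ be proportional to $|\det B|$ on their $d$-element subsets. Consider the walk that removes a uniformly random $j\in B$ and then inserts $i$ with probability proportional to $\mu(B-j+i)$. Started at $B_0$, it is within total variation distance $\delta$ of $\mu$ after $d\ln(1/(\delta\mu(B_0)))$ steps. This is their mixing bound for strongly log-concave distributions, together with their theorem that the powers in $[0,1]$ of a determinantal distribution are strongly log-concave.

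\begin{lemma}
\label{lem:walk}
The basis of a round can be drawn within total variation distance $1/M$ using $O(n^4\ell)$ operations and $4n^2\ell$ draws of the following kind: given $h$, choose $i\in N\cup E$ with probability proportional to $|a_i^Th|$.
\end{lemma}

\begin{proof}
Choose $B_0\subseteq E$ by Gram--Schmidt with largest pivot, applied to the vectors $\Pi_Ve_k$. For any nonzero subspace $U$ we have $\sum_k\|\Pi_Ue_k\|^2\ge1$, so every pivot is at least $n^{-1/2}$. By \eqref{eq:range},
\[
\mu(B_0)\ge n^{-n/2}M^{-2n}\ge M^{-3n}.
\]
Thus $n(3n+1)\ell\le4n^2\ell$ steps of the walk suffice. By \eqref{eq:cramer}, each step is one draw with $h=h_j$. After an exchange, the dual vectors are updated in $O(n^2)$ operations.
\end{proof}

Both kinds of draws are now instances of a single request. We keep nonnegative weights $\omega_i$ on at most $2m$ fixed vectors $c_i\in\R^{n+1}$. An \emph{update} changes one weight. A \emph{query} $p\in\R^{n+1}$ defines $\xi_i=\omega_ic_i^Tp$. Its ideal answer reports that $\xi=0$ if this is so. Otherwise it returns an index $i$ with probability $|\xi_i|/\|\xi\|_1$, together with an independent exponential variable of rate $\|\xi\|_1$.

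\begin{lemma}
\label{lem:sketch}
Consider a randomized procedure that makes at most $W\ge2$ adaptively chosen updates and queries. There is an implementation that can be coupled with the ideal one so that, with probability at least $0.99$, all answers agree and the total cost is $O((m+W)\,n\log^4(mW))$.
\end{lemma}

\begin{proof}
Place the indices at the leaves of a complete binary tree of depth $J=O(\log m)$, padded with zero weights. Draw independent vectors $\theta_i\in\R^q$ with independent standard Cauchy entries. A node with leaf set $S$ stores the matrix $\sum_{i\in S}\omega_i\theta_ic_i^T$. Building the tree costs $O(mnq)$, and an update costs $O(nqJ)$.

For a fixed query, the product of this matrix with $p$ has independent entries, each distributed as $\|\xi_S\|_1$ times a Cauchy variable \cite{indyk}. Let $Z_S$ be the median of their absolute values. The absolute value of a Cauchy variable has median $1$ and a density bounded below near $1$. So Hoeffding's inequality gives
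\begin{align}
\label{eq:acc}
e^{-1/(2J)}\|\xi_S\|_1\le Z_S\le e^{1/(2J)}\|\xi_S\|_1
\end{align}
except with probability $2e^{-\Omega(q/J^2)}$. Call the query \emph{accurate} if \eqref{eq:acc} holds at every node. With $q=O(J^2\log(mW))$, a fixed query is accurate except with probability $1/(200W)$.

Suppose the query is accurate. Then $\xi=0$ exactly when $Z_{\rm root}=0$. Otherwise we \emph{propose} a leaf by descending from the root, choosing each child with probability proportional to its estimate. This costs $O(nqJ)$ and also yields the probability $\pi_i$ of the proposed leaf. By \eqref{eq:acc}, $\pi_i\ge e^{-1}|\xi_i|/\|\xi\|_1$. Hence $\bar Z=5Z_{\rm root}$ satisfies $\bar Z\pi_i\ge|\xi_i|$.

Make proposals at the points of a Poisson process of rate $\bar Z$, and accept a proposal $i$ with probability $|\xi_i|/(\bar Z\pi_i)$. The accepted proposals of the different indices form independent Poisson processes with rates $|\xi_i|$. The index and the time of the first acceptance therefore have exactly the ideal law. The expected number of proposals is $\bar Z/\|\xi\|_1<9$.

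Conditionally on the $\theta_i$, the two runs can thus be coupled to agree until the first inaccurate query. The ideal run is independent of the $\theta_i$, so it contains an inaccurate query with probability at most $1/200$. By Markov's inequality, the accurate queries use more than $1800W$ proposals with probability at most $1/200$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemmas \ref{lem:weights}, \ref{lem:deep}, \ref{lem:basis} and \ref{lem:rounds}, with probability at least $0.96$ the ideal algorithm satisfies $\mathcal E$ and produces an output $x^*$. This point is feasible by Lemma \ref{lem:balls}, which gives (i).

At the $k$-th relaxation step, at least $k/(9n^2\ell)-1$ phases are complete. By Lemma \ref{lem:phase}, the time then satisfies
\[
t\ge\frac{e^{k/(9n^2)}}{M\,\nu(x_0)} .
\]
Since $x^*\in D(t)$ and $\nu(x_0)\le\|x_0-x^*\|$, we obtain \eqref{eq:rate}.

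Now draw the bases by Lemma \ref{lem:walk}, which changes probabilities by at most $K/M\le0.01$. Serve all draws by two copies of the structure in Lemma \ref{lem:sketch}. The first has $c_i=(a_i,-b_i)$ and weights $\gamma w_i$ on $N$, and is queried at $(v,1)$. The second has $c_i=(a_i,0)$ and unit weights on $N\cup E$. Deleted rows get weight zero in both.

By Lemma \ref{lem:weights}(b), Sample makes $O(\gamma(m\ell+T))$ requests. The walks make at most $4n^2\ell K\le T$ queries. We may therefore stop any run that exceeds $W=O(\gamma(m\ell+T))$ requests, and $\log(mW)=O(\gamma)$. The requests cost $O(n\gamma^5(m\ell+T))$ in total. Each advance and each refresh costs $O(n)$. The relaxation steps and the linear algebra of the rounds cost $O(n^2T)$. This proves (iii). The total failure probability is at most $0.04+0.01+0.02<0.1$.

If $H$ is unknown, run the algorithm with the guesses $H_j=m^{2^j}$, $j=0,1,\dots$. Stop run $j$ if it fails or exceeds its budget \eqref{eq:cost}, which we denote by $C_j$. Test any output against all rows, in $O(mn)$ operations, and return it only if it is feasible.

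Let $j_0$ be the first index with $H_{j_0}\ge H$. Then $\log H_{j_0}=O(\log(mH))$, and the runs up to $j_0$ cost $O(C_{j_0})$. Run $j_0+k$ is reached with probability at most $10^{-k}$, and it costs $O(4^k(k+1)^5C_{j_0})$. The expected total is $O(C_{j_0})$.
\end{proof}

\begin{remark}
No accuracy that depends only on $H$, $m$ and $n$ amounts to exact feasibility. For example, the box $\prod_j[0,\delta_j]$ satisfies \eqref{eq:hoffman} with $H=\sqrt n$ for all $\delta_j\ge0$, although its widths can lie on $n$ arbitrarily separated scales. This is why the block steps are needed in addition to the geometric rate \eqref{eq:rate}.
\end{remark}

\section{Comparison with Existing Methods}
\label{sec:comp}
Our results are theoretical, and we report no experiments. Table \ref{tab:1} lists operation counts for dense systems.

\begin{table}[ht]
\centering
\caption{Operation counts. Factors polylogarithmic in $m$ and doubly logarithmic factors are omitted. For the IPM, logarithms of size parameters are also omitted.}
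\label{tab:1}
\begin{tabular}{|l|l|l|}
\hline
Method & Output & Operations\\ \hline
SKM with $\beta=1$ \cite{lewis,haddock} & accuracy $\epsilon$ & $mnL^2\log(1/\epsilon)$\\ \hline
Accelerated Kaczmarz, equations only \cite{wright} & accuracy $\epsilon$ & $mn\lambda_{\min}^{-1/2}\log(1/\epsilon)$\\ \hline
IPM \cite{blss,bllsssw} & accuracy $\epsilon$ & $(mn+n^{2.5})\log(1/\epsilon)$\\ \hline
Clarkson \cite{clarkson} with \cite{strong} & exact & $mn^2+n^{O(1)}$\\ \hline
RSKM (Theorem \ref{th:main}) & exact & $mn\log(2H)+n^5\log^2(2H)$\\ \hline
\end{tabular}
\end{table}

Suppose that $H\le m^{O(1)}$. Then RSKM improves on the leading term $mn^2$ by a factor of $n$, up to logarithms. Its whole cost is $\widetilde O(mn)$ once $m\ge n^4$, which matches the cost of one evaluation of $Ax-b$ up to logarithms. The bounds for the approximate methods, including the claimed rate \eqref{eq:askm}, grow without limit as $\epsilon\to0$.

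The improvement has limits. If $\log H$ is of order $n$ or more, Clarkson's leading term is at least as good. At moderate accuracy, the IPM bound has a smaller additive term. RSKM stores $\widetilde O(mn)$ numbers, whereas SKM and ASKM need only $O(n)$ beyond the input. Finally, Theorem \ref{th:main} counts operations on real numbers, and we make no claim about bit complexity or numerical stability.

\section{Conclusion}
\label{sec:concl}
We have replaced the geometric convergence statement for accelerated SKM by an exact one. Under consistency alone, RSKM reaches a feasible point at a cost whose leading term is nearly linear in the input size, logarithmic in the Hoffman constant and independent of the accuracy. The Hoffman constant enters that term through the number of times a weight can fall before its row is deleted. We do not know whether this dependence can be removed, which would give $\widetilde O(mn)+n^{O(1)}$ operations for all systems. Reducing the additive term $n^5$ is a second open question.

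\end{document}
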